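# A Short Analysis of Iterated Tour Partitioning Heuristics for Generalized Vehicle Routing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the worst-case ratios stated by Seth, Klabjan, and Ferreira for iterated tour partitioning with customer groups. One argument covers full loads, partial loads, and partial loads with waiting cost. The setting is theirs: direct costs are metric, reloading costs are monotone in the load and obey a mixed triangle inequality, waiting costs are at most $\Delta\ge1$ times the direct costs, and the heuristic starts from an optimal generalized traveling salesman tour. The main step deals labels cyclically to the edges of this tour, so that each edge is cut in the same number of candidate solutions. This removes a double-counting argument and closes a gap in the analysis with waiting cost.

**Keywords:** vehicle routing, worst-case analysis, iterated tour partitioning, approximation algorithms

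## 1 Introduction

A common way to plan capacitated deliveries is to order the customers first and to decide afterwards where the vehicle reloads. The iterated tour partitioning (ITP) heuristic takes the order from a traveling salesman tour. It adapts easily to side constraints, which makes it useful outside trucking as well.

One such application is printed circuit board assembly, where a placement head collects components from a moving feeder and mounts them on a board. Seth, Klabjan, and Ferreira [8] model this as a vehicle routing problem (VRP) with three additional features. Each customer is a group of nodes, one of which must be visited. The cost of reloading depends on the load. Finally, the vehicle may have to wait for the depots to move. Their main results, Theorems C.1, C.2, and C.3 of [8], bound the ratio of ITP for full loads, partial loads, and partial loads with waiting cost, respectively.

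### 1.1 Contributions and Outline

We prove these three theorems together, with the same constants, under the assumptions listed in Section 2. The proof uses no outside result.

The principal simplification is in the upper bound. Suppose that a tour with $K$ edges is to be cut into segments of at most $h$ edges, and that $h$ does not divide $K$. The shifted partitions used in [8] cut some edges once and others twice, so the two kinds must be counted separately and then compared. We use different solutions. We deal $h$ labels cyclically, two to each edge, and let each label define one solution. Every edge is then cut exactly twice, and the bound is simply the average of the $h$ cost estimates. The comparison that we avoid is also the step that fails when waiting costs are present (Remark 1).

For the lower bound, we delete one reload edge from an optimal solution and work on the remaining path. This replaces the case analysis of [8].

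We close the introduction with a literature review. Section 2 states the problem. Section 3 proves the ratio and gives instances that attain it.

### 1.2 Literature Review

ITP and its analysis by averaging over shifted partitions are due to Haimovich and Rinnooy Kan [4]; Zhao and Xiao [9, Section 4.2] give a recent account. Beasley [2] partitioned a given tour optimally by a shortest path computation. Altinkemer and Gavish [1] refined the worst-case analysis, and Li and Simchi-Levi [5] treated multiple depots. Blauth, Traub, and Vygen [3] and Zhao and Xiao [10] obtained better ratios for the standard VRP with other algorithms.

The closest work is [8], from which we take the model, the heuristic, and the bounds. All references to it concern the manuscript of September 3, 2009. The averaging principle below is that of [4], and our lower bound uses the same triangle inequalities as [8]. Cyclic dealing is a familiar device, related to the wrap-around rule of McNaughton [7] and to systematic sampling [6]. What we add is its use to choose the solutions being averaged. We know of no other proof of the three theorems of [8].

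## 2 Problem Statement

### 2.1 Network Modeling Concepts

A finite node set $X$ is partitioned into $K$ groups, and the vehicle has capacity $q$, where $1\le q\le K$. Nodes $i,j$ have

- a *direct cost* $d_{i,j}$, with $d_{i,i}=0$,
- *indirect costs* $r^h_{i,j}$, $1\le h\le q$, for going from $i$ to $j$ while loading $h$ items, and
- a *waiting cost* $s_{i,j}$.

All costs are nonnegative, and $d$ and $r^h$ are symmetric. For a constant $\Delta\ge1$ and all $i,j,k,h$, we assume

$$d_{i,j}\le d_{i,k}+d_{k,j},\tag{1}$$

$$d_{i,j}\le r^1_{i,j}\le\dots\le r^q_{i,j},\tag{2}$$

$$r^h_{i,j}\le r^h_{i,k}+d_{k,j},\tag{3}$$

$$s_{i,j}\le\Delta\,(d_{i,k}+d_{k,j}).\tag{4}$$

These are assumptions (5)–(8) and (11) of [8]. The condition $\Delta\ge1$ is implicit there, since otherwise the stated ratio can be less than 1. We do not need the convention $r_{i,i}=0$ of [8], which together with (2) and (3) would force $r=d$.

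For a set $F$ of edges, we write $d(F)$ and $r^h(F)$ for the sums of the respective costs.

### 2.2 Variants of the Problem

A *generalized traveling salesman (GTSP) tour* is an oriented cycle through exactly one node of each group. A *solution* $R$ is a GTSP tour with a nonempty set $S$ of *reload edges*. A *segment* consists of a reload edge and the edges that follow it before the next reload edge. Segments may have at most $q$ edges. Note that, for $h\le q$, all segments have at most $h$ edges exactly when every $h$ consecutive edges of the tour include a reload edge.

A segment with $k$ edges, made of a reload edge $f$ and a possibly empty path $P$ from $i$ to $j$, costs

$$r^k_f+\max\{d(P),\,s_{i,j}\}.$$

The cost $C(R)$ is the sum over all segments, and we seek a solution of least cost. The three variants are as follows.

- **Partial loads with waiting cost.** This is the problem just described.
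- **Partial loads.** Here $s=0$ and $\Delta=1$.
- **Full loads.** In addition, $q$ divides $K$, all $r^h$ equal one function $r$, and every segment must have exactly $q$ edges.

## 3 Analysis of the Iterated Tour Partitioning Heuristic

We use the following notation.

- $R^*$ is an optimal solution of the variant under consideration.
- $G^*$ is a GTSP tour of least direct cost, and $\bar C(G^*)=d(G^*)$.
- $\bar r^h_{G^*}=r^h(G^*)/K$.
- $r^{1,min}_e$ is the least $r^1$-cost between the groups containing the two ends of edge $e$, and $\bar r^{1,min}_{G^*}$ is its average over $e\in G^*$.
- $c_h=1$ if $h$ divides $K$, and $c_h=2$ otherwise. Thus $c_h\le h$.

#### Description of the Heuristic

1. Compute $G^*$ and list its edges in order as $e_1,\dots,e_K$.
2. For each $p=1,\dots,q$, find a cheapest solution on $G^*$ in which $e_p$ is a reload edge.
3. Return the best of these solutions and call it $R^H$.

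With full loads, Step 2 has a single candidate for each $p$. With partial loads, it is the shortest path computation of [8]. Every solution on $G^*$ reloads on one of $e_1,\dots,e_q$, so $R^H$ is a cheapest solution on $G^*$.

### 3.1 Approximation Ratio

We begin with the lower bound.

**Theorem A** In all three variants,

$$C(R^*)\ \ge\ L:=\max\{\bar r^{1,min}_{G^*},\ \bar C(G^*)\}.$$

**Proof:** Delete a reload edge $(a,b)$ from $R^*$. What remains is a path $Q$ from $b$ to $a$ that meets every group. By (2),

$$C(R^*)\ \ge\ r^1_{a,b}+d(Q)\ \ge\ d_{a,b}+d(Q)\ \ge\ \bar C(G^*).$$

Given two groups, let $i$ and $j$ be their nodes on $Q$, with $i$ no later than $j$. The subpaths from $b$ to $i$ and from $j$ to $a$ share no edge. Applying (3) twice and then (1) gives

$$r^1_{i,j}\ \le\ d_{b,i}+r^1_{a,b}+d_{j,a}\ \le\ r^1_{a,b}+d(Q)\ \le\ C(R^*).$$

Hence every $r^{1,min}_e$ is at most $C(R^*)$, and so is their average. $\square$

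We turn to the upper bound.

**Theorem B** For $1\le h\le q$ in the two partial-load variants, and for $h=q$ with full loads,

$$C(R^H)\ \le\ \frac{c_hK}{h}\,\bar r^h_{G^*}+\Delta\Big(1-\frac{c_h}{h}\Big)\bar C(G^*).$$

**Proof:** Write $c=c_h$. Deal the labels $1,2,\dots,h,1,2,\dots$ in this order to $e_1,\dots,e_K$, giving $c$ successive labels to each edge. Since $c\le h$, each edge holds exactly $c$ distinct labels.

Any $h$ consecutive edges of the cycle hold all $h$ labels. If $c=1$, then $h$ divides $K$, so the cyclic pattern continues unbroken from $e_K$ to $e_1$. If $c=2$, the break between $e_K$ and $e_1$ splits these $h$ edges into at most two runs. One run has at least $h/2$ edges, and so it received at least $h$ successive labels.

Consequently, for each label $t$, the set $S_t$ of edges holding $t$ is the reload set of a solution $R_t$ whose segments have at most $h$ edges. With full loads, $c=1$ and all segments have exactly $q$ edges, as required.

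For a path $P$ from $i$ to $j$, inequalities (4) with $k=j$ and (1) give $s_{i,j}\le\Delta d_{i,j}\le\Delta d(P)$. Using $\Delta\ge 1$ and (2), we obtain

$$C(R^H)\ \le\ C(R_t)\ \le\ r^h(S_t)+\Delta\,d(G^*\setminus S_t).$$

Sum over $t=1,\dots,h$. Each edge lies in exactly $c$ of the sets $S_t$, so

$$h\,C(R^H)\ \le\ c\,r^h(G^*)+\Delta\,(h-c)\,d(G^*).\qquad\square$$

Dividing the bound of Theorem B by that of Theorem A gives the main result.

**Theorem C** Assume (1)–(4), $\Delta\ge1$, and $L>0$, and let

$$\mathcal H(h)=\frac{\bar r^h_{G^*}}{L}\cdot\frac{c_hK}{h}+\frac{\bar C(G^*)}{L}\cdot\Delta\Big(1-\frac{c_h}{h}\Big).$$

With full loads, $C(R^H)/C(R^*)\le\mathcal H(q)$. With partial loads, with or without waiting cost,

$$\frac{C(R^H)}{C(R^*)}\ \le\ \min_{1\le h\le q}\mathcal H(h).$$

The full-load statement is Theorem C.1 of [8]. The partial-load statement is Theorem C.2 when $s=0$ and $\Delta=1$, and Theorem C.3 in general. The condition $L>0$ only ensures that the expressions are defined.

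**Remark 1.** When $h$ does not divide $K$, the proof of Theorem B.2 in [8] uses $d_e\le r^h_e$ to charge an edge that is cut once as if it were cut twice. Repeating this step for Theorem B.3 would require $\Delta d_e\le r^h_e$, which is not assumed.

The partitions used there can in fact all miss the bound. Take three singleton groups at mutual distance 1, with $q=h=\Delta=2$, $r^1=r^2=d$, and $s=2d$. Every partition into segments of two edges and one edge costs $3+1=4$, whereas the bound of Theorem B is 3. Our labeling gives each edge both labels, so it reloads on every edge and costs 3.

**Remark 2.** The classical argument of [4] averages $K$ rotations of a partition into $\lceil K/h\rceil$ segments. It replaces $c_h/h$ by $\lceil K/h\rceil/K$, which gives a bound at least as good when $\Delta=1$. In the example above, however, all these rotations cost 4. To reach Theorem B for $\Delta>1$ by that route, one needs a further step, such as interpolating with the solution that reloads on every edge. The labeling needs no such step.

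### 3.2 Tightness of the Bound

Suppose that $r^h=d$ for all $h$, $s=0$, and $\Delta=1$. Then $C(R^H)=C(R^*)=L=\bar C(G^*)$ and $\mathcal H(h)=1$ for every $h$. Theorem C thus holds with equality whether or not $h$ divides $K$. The tight instances of [8] are of this kind.

Equality also occurs for every $\Delta\ge1$ with arbitrarily large ratios, if ties among optimal GTSP tours are broken unfavorably. Let $q$ divide $K$, with $K\ge2q$, and let $M\ge\Delta$. Group $l\in\mathbb Z_K$ consists of the nodes $(l,0)$ and $(l,M)$. Let $\delta$ be the distance on the $K$-cycle with unit edges. For $i=(l,y)$ and $j=(l',y')$, put

$$d_{i,j}=\delta(l,l')+|y-y'|,\qquad r^h_{i,j}=\delta(l,l')+y+y'.$$

Put $s_{i,j}=\Delta d_{i,j}$ if $y=y'=M$, and $s_{i,j}=0$ otherwise. Assumptions (1)–(4) follow from the triangle inequalities for $\delta$ and the absolute value.

Every GTSP tour has direct cost at least $K$, so we may take $G^*$ to be the cycle at level $M$. The cycle at level 0, with full loads, is a solution of cost $K$. Hence $C(R^*)=L=K$.

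A segment of $G^*$ with $k\le q$ edges costs $1+2M+\Delta(k-1)$, because $k-1\le K/2$. A solution on $G^*$ with $\eta$ segments therefore costs $\Delta K+\eta(1+2M-\Delta)$, which is least for $\eta=K/q$. We conclude that

$$\frac{C(R^H)}{C(R^*)}=\Delta+\frac{1+2M-\Delta}{q}=\mathcal H(q),$$

so Theorem C holds with equality. When $\Delta=1$, setting $s=0$ changes no segment cost, and the same instances are tight for the other two variants.

## 4 Conclusions

The three worst-case ratios of [8] follow from one path inequality and one cyclic labeling. The labeling also explains the factor 2 that appears when $h$ does not divide $K$: with two labels per edge, half of any window of $h$ edges already holds every label. The upper bound does not use the optimality of $G^*$, so it applies equally to a tour found by any GTSP heuristic.
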